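\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,indentfirst}
\usepackage{algorithm,algcompatible}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf The Worst-Case Error of the Randomly Started Higher-Order Orthogonal Iteration for Tensors of Fixed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The higher-order orthogonal iteration (HOOI) is often started from random matrices. Its first step is then the Kronecker sketch of Che, Wei and Yan. We use this connection to analyze the method on an arbitrary real tensor of order $N$. Let $\mu$ be the largest target rank, and let the modes be processed in nondecreasing order of rank. With $K\geq0$ extra columns per mode and $R$ independent Gaussian starts, the best error after one sweep is, with probability at least $0.99$, at most
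$C^N\bigl(1+\mu/(K+1+\sqrt{\ln R})\bigr)$
times the optimal Frobenius error at the target rank. Here $C$ is an absolute constant. For equal ranks and fixed $N\geq3$, this is sharp up to a constant factor, whatever the number of sweeps and whatever data-independent starts of full rank are used. Plain HOOI therefore has worst-case factor $\Theta(\mu)$. Doubling the ranks makes the factor independent of $\mu$, whereas restarting needs $\exp(\Theta(\mu^2))$ runs to do so. We also prove linear convergence from a Gaussian start to the best approximation when the optimal error is at most a small multiple, depending on $N$ and on the failure probability, of $\sigma/\mu$, where $\sigma$ is the smallest retained multilinear singular value. The scale $\sigma/\mu$ is optimal.
\bigskip

{\bf Keywords:} Higher-order orthogonal iteration; random initialization; low multilinear rank approximation; Kronecker product; singular values of Gaussian matrices.
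\bigskip

{\bf AMS subject classifications:} 15A69, 60B20, 65F55, 68W20
\end{abstract}

\section{Introduction}

Compressing a multiway array onto one subspace in each mode is a basic operation in data analysis and scientific computing \cite{Kolda}. It leads to the following problem.

\begin{problem}\label{prob}
Given $\mc A\in\R^{I_1\times\dots\times I_N}$ and positive integers $\mu_n\leq I_n$, find orthonormal matrices $\mb U_n\in\R^{I_n\times\mu_n}$ that minimize
\[
\|\mc A-\mc A\times_1(\mb U_1\mb U_1^\top)\dots\times_N(\mb U_N\mb U_N^\top)\|_F .
\]
The minimum is denoted by $\eps_*$.
\end{problem}

Problem \ref{prob} is NP-hard \cite{HL}. The standard iterative method for it is the higher-order orthogonal iteration (HOOI) \cite{DDVb,KdL}, also called Tucker-ALS. If HOOI is started from the truncated higher-order singular value decomposition (HOSVD) \cite{DDVa}, its error is at most $\sqrt N\eps_*$, and Fahrbach and Ghadiri \cite{FG} show that this factor is tight. This guarantee is inherited from the starting point, whose computation can cost more than many sweeps of the iteration. A common alternative is to start from random matrices, possibly several times, since the objective has local optima \cite{Ishteva}.

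Much less is known about this alternative. Xu \cite{Xu} and Li {\it et al.} \cite{LWY} study the convergence of HOOI to stationary points. Zhang and Xia \cite{ZX} and Luo {\it et al.} \cite{Luo} bound its error when the signal is strong and the start is spectral or already informative. Frandsen and Ge \cite{FrG} show that a regularized objective has no spurious local minima when $\eps_*=0$. Anandkumar {\it et al.} \cite{AGHKT} analyze randomly started power iterations for nearly orthogonally decomposable tensors. We know of no earlier determination of the error of randomly started HOOI on arbitrary tensors.

Che, Wei and Yan \cite{CWY} propose an algorithm, Tucker-SVD, which multiplies the tensor by Gaussian matrices in all modes but one and keeps the leading left singular vectors of the result. Minster {\it et al.} \cite{MLB} develop parallel algorithms based on such Kronecker sketches. In the experiments of \cite{CWY}, HOOI with a Gaussian start serves as a competitor. Our starting point is that the two methods begin with the same operation. Two obstacles prevent a direct use of sketching arguments. First, plain HOOI has no oversampling. The relevant Gaussian blocks are square, and multiplying their smallest singular values loses a factor $\mu^{N-1}$ when all ranks equal $\mu$. Second, HOOI reuses its random matrices, so from the second step on, the tensor being sketched depends on the sketch.

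Our main result determines the worst-case error of randomly started HOOI for every fixed order $N\geq3$. Suppose that all target ranks equal $\mu$, that the iteration uses $\mu+K$ columns per mode, and that the best of $R$ runs is kept. Then the worst-case ratio between the error and $\eps_*$, at success probability $0.99$, is
\begin{equation}\label{eq:rho}
\Theta(\rho),\qquad \rho=1+\frac{\mu}{K+1+\sqrt{\ln R}} .
\end{equation}
The upper bound (Theorem \ref{thm:upper}) holds after one sweep, for all tensors and all dimensions. It also covers unequal ranks processed in nondecreasing order. The lower bound (Theorem \ref{thm:lower}) holds, in suitable dimensions, after any number of sweeps and for all starts of full rank that are chosen independently of the tensor. As a consequence we find the noise level below which a Gaussian start leads to the global optimum (Theorem \ref{thm:conv}). The constants in the two bounds differ by a factor $C^N$. We show that exponential growth in $N$ occurs for $\mu=1$, but we do not determine the dependence on $N$ for large $\mu$.

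Vectors, matrices and tensors are written as $\mb x$, $\mb A$ and $\mc A$. A matrix $\mb Q$ is called orthonormal if $\mb Q^\top\mb Q=\mb I$. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are listed in nonincreasing order, and $\preceq$ is the semidefinite order. A standard Gaussian matrix has independent $N(0,1)$ entries. The letters $c,C,c_0,C_0,C_1,\dots$ denote positive absolute constants, and $c,C$ may differ between statements.

Section \ref{sec:prelim} collects the facts about random matrices that we cite, and Section \ref{sec:hooi} recalls HOSVD and HOOI. The main theorems are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:ex} gives two examples, and Section \ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:prelim}

The columns of the mode-$n$ unfolding $\mb A_{(n)}$ are the mode-$n$ fibers of $\mc A$, and the mode-$n$ product is defined by $(\mc A\times_n\mb B)_{(n)}=\mb B\mb A_{(n)}$. Products in distinct modes commute. We abbreviate $\mc A\times_{n+1}\mb B_{n+1}\dots\times_N\mb B_N$ by $\mc A\times_{k>n}\mb B_k$, and similarly for other sets of modes. The factors of a Kronecker product are always understood to be arranged in the order required by the unfolding. The multilinear rank of $\mc A$ is the tuple of the ranks of its unfoldings.

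\subsection{Singular values of random matrices}

\begin{theorem}{\bf (\cite{CD}; \cite[Proposition A.3]{HMT})}\label{thm:cd}
Let $\mb Z\in\R^{i\times L}$ be standard Gaussian, $i\leq L$, and $j=L-i+1$. Then
$\Prob\bigl(\sigma_i(\mb Z)\leq xj/(e\sqrt L)\bigr)\leq x^j$ for $0<x\leq1$.
\end{theorem}

The cited statement assumes $i\geq2$. The case $i=1$ follows from the Chernoff bound $\Prob(\chi_L^2\leq yL)\leq(ey)^{L/2}$. The next three results are needed only for the lower bound.

\begin{theorem}{\bf (\cite[Theorem 1.2]{Szarek})}\label{thm:szarek}
There are $c_0>0$ and $C_0\geq1$ such that, for a standard Gaussian $\mb Z\in\R^{L\times L}$ and an integer $1\leq J\leq L/2$,
$\Prob\bigl(\sigma_{L-J}(\mb Z)>C_0J/\sqrt L\bigr)\leq C_0e^{-c_0J^2}$.
\end{theorem}

\begin{theorem}{\bf (\cite{Gordon})}\label{thm:gordon}
Let $\|\mb D\|_2\leq1$ and let $\mb Z$ be standard Gaussian with $m$ columns. Then
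$\Prob\bigl(\sigma_m(\mb D\mb Z)\leq\|\mb D\|_F-1-\sqrt m-u\bigr)\leq e^{-u^2/2}$ for $u>0$.
\end{theorem}

Indeed, Gordon's comparison theorem gives $\E\sigma_m(\mb D\mb Z)\geq\E\|\mb D\mb g\|_2-\sqrt m$ for a standard Gaussian vector $\mb g$. The Poincar\'e inequality gives $\E\|\mb D\mb g\|_2\geq\|\mb D\|_F-1$, and $\sigma_m(\mb D\mb Z)$ is a $1$-Lipschitz function of $\mb Z$.

\begin{theorem}{\bf (\cite{DEL})}\label{thm:del}
Fix $p$ and $q$. The leading $p\times q$ block of a uniformly distributed $I\times I$ orthogonal matrix, multiplied by $\sqrt I$, converges in total variation to a standard Gaussian matrix as $I\to\infty$.
\end{theorem}

\section{HOSVD and HOOI}\label{sec:hooi}

For orthonormal matrices $\mb Q_n$, put $\mb P_n=\mb Q_n\mb Q_n^\top$. Then
\begin{equation}\label{eq:fit}
\|\mc A-\mc A\times_{n\leq N}\mb P_n\|_F^2=\|\mc A\|_F^2-\|\mc A\times_{n\leq N}\mb Q_n^\top\|_F^2 .
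\end{equation}
The truncated HOSVD takes for $\mb Q_n$ the leading left singular vectors of $\mb A_{(n)}$. Its sequential variant \cite{VVM} compresses each mode before treating the next one. HOOI maximizes the last term of (\ref{eq:fit}) over one factor at a time. Once all factors are orthonormal, no step of HOOI increases the error.

From now on we fix a solution $\mb U_1,\dots,\mb U_N$ of Problem \ref{prob} and write
\[
\mc S=\mc A\times_{n\leq N}(\mb U_n\mb U_n^\top),\qquad \mc E=\mc A-\mc S,\qquad \|\mc E\|_F=\eps_* .
\]
We assume $\mc A\neq0$, so that $\mc S\neq0$.

\section{The algorithm and its analysis}\label{sec:main}

\subsection{Framework for the algorithm}

\begin{algorithm}[htb]
\caption{HOOI with a Gaussian start}\label{alg}
\begin{algorithmic}[1]
\STATEx {\bf Input}: $\mc A\in\R^{I_1\times\dots\times I_N}$, target ranks $\mu_n$, and an integer $K\geq0$ with $L_n:=\mu_n+K\leq I_n$.
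\STATE Draw independent standard Gaussian matrices $\mb G_n\in\R^{I_n\times L_n}$ and set $\mb Q_n=\mb G_n$, for $n=2,\dots,N$.
\FOR{$t=1,2,\dots$}
\FOR{$n=1,\dots,N$}
\STATE Let $\mb B$ be the mode-$n$ unfolding of $\mc A\times_{k\neq n}\mb Q_k^\top$.
\STATE Let $\mb Q_n$ consist of $L_n$ leading orthonormal eigenvectors of $\mb B\mb B^\top$.
\ENDFOR
\STATE Set $\widehat{\mc A}_t=\mc A\times_{n\leq N}(\mb Q_n\mb Q_n^\top)$ and $\eps_t=\|\mc A-\widehat{\mc A}_t\|_F$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Plain HOOI is Algorithm \ref{alg} with $K=0$. Ties between eigenvalues may be broken by any rule. We call $(\mb G_2,\dots,\mb G_N)$ the start. Recall that $\eps_1\geq\eps_2\geq\cdots$, and that $\rho$ is defined in (\ref{eq:rho}).

\begin{theorem}\label{thm:upper}
Let $N\geq2$ and $\mu_1\leq\dots\leq\mu_N=\mu$, and put $\kappa=(\mu+K)/(K+1)$. The following statements hold for every $\mc A$.
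\begin{enumerate}
\item[{\rm(a)}] For $0<\delta<1$, one run of Algorithm {\rm\ref{alg}} satisfies
$\eps_1\leq C^N\delta^{-2}\kappa\,\eps_*$
with probability at least $1-\delta$.
\item[{\rm(b)}] With probability at least $0.99$, at least one of $R\geq1$ independent runs satisfies $\eps_1\leq C^N\rho\,\eps_*$.
\end{enumerate}
\end{theorem}

The order of the ranks can be arranged by relabeling the modes. Other processing orders and orthonormalized starts are treated in Remarks \ref{rem:order} and \ref{rem:haar}.

\begin{theorem}\label{thm:lower}
Let $N\geq3$, $\mu_1=\dots=\mu_N=\mu$, $K\geq0$ and $R\geq1$. There are dimensions $I_1,\dots,I_N$ with the following property. Consider $R$ runs of Algorithm {\rm\ref{alg}} whose starts are drawn from an arbitrary joint distribution on matrices of full column rank. Then there is a tensor with $\eps_*>0$ such that, with probability at least $0.99$,
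\[
\eps_t\geq c\,\rho\,\eps_*\qquad\text{for all $t\geq1$ and in all $R$ runs.}
\]
\end{theorem}

Thus, for fixed $N$, no data-independent start of full rank improves on the Gaussian one by more than a constant factor in the worst case.

\begin{remark}
For $K>0$ the output may have ranks $\mu_n+K$. Its core $\mc A\times_{n\leq N}\mb Q_n^\top$ is within $\eps_*$ of $\mc S\times_{n\leq N}\mb Q_n^\top$. Truncating the core by HOSVD therefore gives ranks at most $\mu_n$ and an error between $\eps_t$ and $\eps_t+\sqrt N\eps_*$. Both theorems remain valid after this truncation.
\end{remark}

The next theorem concerns the limit of the iteration. Assume that $\mu_n<I_n$ for at least one $n$, and put
\[
\sigma=\min\{\sigma_{\mu_n}(\mb A_{(n)}):\ \mu_n<I_n\}.
\]

\begin{theorem}\label{thm:conv}
Let $N\geq2$, $\mu_1\leq\dots\leq\mu_N=\mu$, $K=0$, $\sigma>0$ and $0<\delta<1$. If
\[
\eps_*\leq\frac{\delta^2}{C^N}\cdot\frac{\sigma}{\mu},
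\]
then, with probability at least $1-\delta$, Algorithm {\rm\ref{alg}} satisfies $\|\widehat{\mc A}_t-\mc S\|_F\leq5^{-t}\|\mc A\|_F$ for all $t\geq1$.
\end{theorem}

Proposition \ref{prop:gap} shows that the scale $\sigma/\mu$ cannot be enlarged when $N\geq3$.

\subsection{Computational complexity analysis}

Let $N\geq3$, $I_n=I$ and $L_n=L\leq I/2$. Forming $\mb B$ takes at most $2\sum_{k=1}^{N-1}L^kI^{N-k+1}\leq4LI^N$ operations, and the eigenvectors take $O(I^2L^{N-1}+I^3)$. One sweep of each of $R$ runs thus costs $O(RN(\mu+K)I^N)$. For fixed $N$, formula (\ref{eq:rho}) says that $K\leq\mu$ extra columns are worth as much as $\exp(\Theta(K^2))$ restarts. An error factor independent of $\mu$ is obtained with $K=\mu$ and $R=1$, which only doubles this operation bound. With $K=0$ it requires $R=\exp(\Omega(\mu^2))$.

\subsection{Comparison with the existing randomized algorithms}

Tucker-SVD \cite[Algorithm 4.2]{CWY} draws new Gaussian matrices with $L$ columns for all modes $k\neq n$, keeps $\mu_n$ singular vectors of the sketch, and compresses mode $n$ before it continues. The bound in \cite[Theorem 4.1]{CWY}, stated for the nonsequential version with $N=3$, grows with the dimensions and permits $L$ of order $\sqrt\mu$. It cannot hold in that generality, and we do not use it. For $\mc A=\sum_{i\leq\mu}\mb u_i\circ\mb e_i\circ\mb e_1$ with orthonormal $\mb u_i$ we have $\eps_*=0$, but the mode-$1$ sketch has rank at most $L$ and does not determine the span of the $\mb u_i$ when $L<\mu$. The numerical section of \cite{CWY} specifies $L=\mu+K$, and our argument covers that choice.

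\begin{corollary}\label{cor}
Let all target ranks equal $\mu$, and let $L=\mu+K$ with $K\geq0$. With probability at least $1-\delta$, the error of Tucker-SVD is at most $C^N\delta^{-2}\kappa\,\eps_*$.
\end{corollary}

The analysis in \cite{MLB} concerns Kronecker products of subsampled Hadamard matrices with an additional random sign matrix. It needs at least $\mu^2$ columns per factor and gives a bound that depends on the dimensions. The principle that lower bounds on a sketch are enough for low rank approximation appears in \cite{HMT} and is developed by Cama\~no {\it et al.} \cite{CEMT}. We follow this principle, but bound a negative power of the Gram matrix of the sketch on a fixed subspace. Such a bound also controls vectors outside the subspace, which lets us handle the reuse of the start.

\section{Proof for main theorems}\label{sec:proof}

Rescaling a matrix $\mb G_k$ does not change the computed subspaces. In Sections \ref{sec:lemmas} and \ref{sec:up} we therefore let its entries have variance $1/L_k$.

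\subsection{Some lemmas}\label{sec:lemmas}

The first lemma is deterministic. Put $\mb W_k=\mb U_k^\top\mb G_k\mb G_k^\top\mb U_k\in\R^{\mu_k\times\mu_k}$ and suppose that these matrices are invertible, as they are almost surely. Let the columns of $\mb V_n$ be an orthonormal basis for the row space of the mode-$n$ unfolding of $\mc S\times_{k>n}\mb U_k^\top$. This matrix has at most $\mu_n$ columns and does not depend on the start. Define
\[
\mb M_n=\mb I\otimes\mb W_{n+1}\otimes\dots\otimes\mb W_N,\qquad
\Gamma_n=\|\mb V_n^\top\mb M_n^{-1/3}\mb V_n\|_2,\qquad
\eta_n=\|\mc E\times_{k>n}\mb G_k^\top\|_F,
\]
where the identity acts on the modes $k<n$.

\begin{lemma}\label{lem:det}
We have $\eps_1\leq\bar\eps:=\eps_*+2N\sum_{n=1}^N\eta_n\Gamma_n^{3/2}$.
\end{lemma}

\begin{proof}
Let $\mb P_n=\mb Q_n\mb Q_n^\top$ be the projectors of the first sweep, and put
\[
\mc X_n=\mc S\times_{k<n}\mb P_k\times_n(\mb I-\mb P_n),\qquad x_n=\|\mc X_n\|_F,\qquad d=\|\mc S-\mc S\times_{n\leq N}\mb P_n\|_F .
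\]
The $\mc X_n$ are mutually orthogonal, $d^2=\sum_nx_n^2$, and $\eps_1\leq\eps_*+d$.

Step $n$ computes a best approximation of mode-$n$ rank at most $L_n$ to $T(\mc A)$, where $T(\mc Y)=\mc Y\times_{k<n}\mb Q_k^\top\times_{k>n}\mb G_k^\top$. Since $T(\mc S)$ has mode-$n$ rank at most $\mu_n$,
\[
\|T(\mc A)\times_n(\mb I-\mb P_n)\|_F\leq\|T(\mc E)\|_F\leq\eta_n .
\]
The triangle inequality gives $\|\mc X_n\times_{k>n}\mb G_k^\top\|_F=\|T(\mc S)\times_n(\mb I-\mb P_n)\|_F\leq2\eta_n$.

Let $\mb X$ and $\mb Y$ be the mode-$n$ unfoldings of $\mc X_n\times_{k>n}\mb U_k^\top$ and $\mc S\times_n(\mb I-\mb P_n)\times_{k>n}\mb U_k^\top$. For $k>n$, the mode-$k$ fibers of $\mc X_n$ and of $\mc S\times_n(\mb I-\mb P_n)$ lie in the range of $\mb U_k$. Moreover $\mc X_n$ is an orthogonal projection of $\mc S\times_n(\mb I-\mb P_n)$. Hence
\[
\|\mb X\|_F=x_n,\qquad\langle\mb X,\mb Y\rangle=x_n^2,\qquad\|\mb Y\|_F\leq d,\qquad\|\mb X\mb M_n^{1/2}\|_F\leq2\eta_n .
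\]
Whatever $\mb P_n$ is, the rows of $\mb Y$ lie in the range of $\mb V_n$, so $\|\mb Y\mb M_n^{-1/6}\|_F\leq\Gamma_n^{1/2}\|\mb Y\|_F$. H\"older's inequality in an eigenbasis of $\mb M_n$ gives $\|\mb X\mb M_n^{1/6}\|_F\leq(2\eta_n)^{1/3}x_n^{2/3}$. Applying the Cauchy--Schwarz inequality to $x_n^2=\langle\mb X\mb M_n^{1/6},\mb Y\mb M_n^{-1/6}\rangle$, we obtain
\begin{equation}\label{eq:step}
x_n^4\leq2\eta_n\Gamma_n^{3/2}\|\mb Y\|_F^3 .
\end{equation}
Therefore $d^4\leq N\sum_nx_n^4\leq2Nd^3\sum_n\eta_n\Gamma_n^{3/2}$.
\end{proof}

It remains to estimate $\Gamma_n$. A single factor $\mb W_k^{-1/3}$ may have a large norm, but its average eigenvalue is bounded.

\begin{lemma}\label{lem:wishart}
Let $\mb H\in\R^{m\times L}$, $m\leq L$, have independent $N(0,1/L)$ entries, and let $\mb W=\mb H\mb H^\top$. For $i\leq m$, $j=L-i+1$ and $0<p<j$,
\begin{equation}\label{eq:mom}
\E\,\sigma_i(\mb H)^{-p}\leq\frac j{j-p}\Bigl(\frac{eL}j\Bigr)^p .
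\end{equation}
In particular, $\E\|\mb W^{-1/3}\|_2\leq6\bigl(L/(L-m+1)\bigr)^{2/3}$ and $\E\tr\mb W^{-1/3}\leq18m$.
\end{lemma}

\begin{proof}
The value $\sigma_i(\mb H)$ is at least the smallest singular value of the first $i$ rows. Theorem \ref{thm:cd} gives $\Prob(\sigma_i(\mb H)\leq xj/(eL))\leq x^j$, and integration gives (\ref{eq:mom}). For $p=2/3$ its right-hand side is at most $6(L/j)^{2/3}$. Finally, $L/j\leq m/(m-i+1)$ and $\sum_{k=1}^m(m/k)^{2/3}\leq3m$.
\end{proof}

Call a random positive semidefinite matrix $\mb Z$ {\it invariant} if $\mb O\mb Z\mb O^\top$ has the law of $\mb Z$ for every orthogonal $\mb O$. The next proof replaces a supremum by a Gaussian moment, a standard device (compare \cite{Barvinok}).

\begin{lemma}\label{lem:one}
Let $\mb Z\in\R^{m\times m}$ be invariant and let $\mb B$ be a fixed matrix of compatible size. Then
\[
\E\|\mb B^\top(\mb Z\otimes\mb I)\mb B\|_2\leq\frac9m\Bigl(\|\mb B\|_2^2\,\E\tr\mb Z+2\|\mb B\|_F^2\,\E\|\mb Z\|_2\Bigr).
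\]
\end{lemma}

\begin{proof}
For $\mb D\succeq0$ and a standard Gaussian vector $\mb g$, put $\xi=\mb g^\top\mb D\mb g$. Integration by parts gives
$\E\xi^{q+1}=\tr\mb D\,\E\xi^q+2q\,\E(\xi^{q-1}\mb g^\top\mb D^2\mb g)$. By induction, for every integer $q\geq1$,
\begin{equation}\label{eq:quad}
\E(\mb g^\top\mb D\mb g)^q\leq\bigl(\tr\mb D+2(q-1)\|\mb D\|_2\bigr)^q .
\end{equation}

Normalize $\|\mb B\|_2=1$ and put $b=\|\mb B\|_F^2$ and $q=\lceil b\rceil$. We may write $\mb Z=\mb O\bm\Lambda\mb O^\top$ with $\mb O$ uniform and independent of the diagonal matrix $\bm\Lambda$. Condition on $\bm\Lambda$ and set $\beta=(\tr\bm\Lambda+2b\|\bm\Lambda\|_2)/m$. For a unit vector $\mb u$,
\[
\E(\mb u^\top\mb Z\mb u)^q=\frac{\E(\mb g^\top\bm\Lambda\mb g)^q}{\E\|\mb g\|_2^{2q}}\leq\beta^q .
\]
For a unit vector $\mb x$, the singular value decomposition of $\mb x$, viewed as a matrix with $m$ rows, expresses $\mb x^\top(\mb Z\otimes\mb I)\mb x$ as a convex combination of such forms $\mb u^\top\mb Z\mb u$. Its $q$th moment is therefore also at most $\beta^q$.

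Let $\mb M=\mb B^\top(\mb Z\otimes\mb I)\mb B$ and let $\mb h$ be an independent standard Gaussian vector. If $\mb v$ is a leading unit eigenvector of $\mb M$, then $\mb h^\top\mb M\mb h\geq\|\mb M\|_2(\mb v^\top\mb h)^2$. Using (\ref{eq:quad}) again,
\[
(2q-1)!!\;\E\|\mb M\|_2^q\leq\E(\mb h^\top\mb M\mb h)^q\leq\beta^q\,\E\|\mb B\mb h\|_2^{2q}\leq(3q\beta)^q .
\]
Since $(2q-1)!!\geq(q/e)^q$, we get $\E\|\mb M\|_2\leq3e\beta\leq9\beta$. Now average over $\bm\Lambda$.
\end{proof}

In Lemma \ref{lem:one}, the large quantity $\|\mb Z\|_2$ multiplies only the Frobenius norm of $\mb B$. For a Kronecker product it is consequently paid once, and not once per factor.

\begin{lemma}\label{lem:kron}
Let $\mb Z_k\in\R^{m_k\times m_k}$, $k=1,\dots,r$, be independent and invariant, with $\E\tr\mb Z_k\leq18m_k$ and $\E\|\mb Z_k\|_2\leq z$. Let $\mb V$ be a fixed orthonormal matrix with at most $\min_km_k$ columns. Then
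\[
\E\|\mb V^\top(\mb I\otimes\mb Z_1\otimes\dots\otimes\mb Z_r)\mb V\|_2\leq162^r(1+z/8).
\]
\end{lemma}

\begin{proof}
Let $\mb B_0=\mb V$, and obtain $\mb B_k$ by applying $\mb Z_k^{1/2}$ to $\mb B_{k-1}$ in the corresponding factor. Invariance gives $\E\mb Z_k\preceq18\mb I$, so $\E\|\mb B_{k-1}\|_F^2\leq18^{k-1}m_k$. Put $a_k=\E\|\mb B_k\|_2^2$. Lemma \ref{lem:one}, applied conditionally on $\mb B_{k-1}$, yields $a_k\leq162a_{k-1}+18^kz$. Since $a_0=1$, we have $a_r\leq162^r(1+z\sum_{k\geq1}9^{-k})$.
\end{proof}

\subsection{Proving Theorem \ref{thm:upper}}\label{sec:up}

We treat a family of laws $\Prob_\tau$, $0\leq\tau\leq1$, for the start. For a Gaussian start, write $\mb U_k^\top\mb G_k=\mb W_k^{1/2}\mb O_k$. The Wishart matrix $\mb W_k$, the polar factor $\mb O_k$ and the matrix $(\mb I-\mb U_k\mb U_k^\top)\mb G_k$ are independent and determine $\mb G_k$. Let $\Prob_\tau$ be the law obtained by replacing each $\mb W_k$ by $\mb W_k+\tau\mb I$. Thus $\Prob_0$ is the Gaussian law.

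Under $\Prob_\tau$ the $\mb G_k$ are independent and $\E_\tau\mb G_k\mb G_k^\top=\mb I+\tau\mb U_k\mb U_k^\top\preceq2\mb I$. Hence $\E_\tau\eta_n^2\leq2^N\eps_*^2$. Put $s_\tau=\min(\kappa,\tau^{-1/2})\geq1$. By Lemma \ref{lem:wishart}, under $\Prob_\tau$ the matrices $\mb Z_k=(\mb U_k^\top\mb G_k\mb G_k^\top\mb U_k)^{-1/3}$ satisfy the assumptions of Lemma \ref{lem:kron} with $z=6s_\tau^{2/3}$. The matrix $\mb V_n$ has at most $\mu_n\leq\mu_k$ columns for $k>n$. It follows that $\E_\tau\Gamma_n\leq2\cdot162^Ns_\tau^{2/3}$. By subadditivity of the square root and H\"older's inequality,
\begin{equation}\label{eq:half}
\E_\tau\bar\eps^{1/2}\leq\eps_*^{1/2}+(2N)^{1/2}\sum_{n=1}^N(\E_\tau\eta_n^2)^{1/4}(\E_\tau\Gamma_n)^{3/4}\leq(C_1^Ns_\tau\eps_*)^{1/2}.
\end{equation}

\begin{proof}[Proof of part {\rm(a)}]
Apply Markov's inequality to (\ref{eq:half}) with $\tau=0$, and use Lemma \ref{lem:det}.
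\end{proof}

\begin{proof}[Proof of part {\rm(b)}]
We first show that, for $K\leq\mu$ and $1\leq s\leq\mu$,
\begin{equation}\label{eq:lucky}
\Prob_0(\bar\eps\leq4C_1^Ns\,\eps_*)\geq\exp(-C_2N\mu^2/s^2),
\end{equation}
with $C_2\geq1$. Take $\tau=s^{-2}$, so that $\mu^2\tau\geq1$. By (\ref{eq:half}), the event in (\ref{eq:lucky}) has probability at least $1/2$ under $\Prob_\tau$.

The density of $\mb W_k$ under $\Prob_0$ is proportional to $(\det\mb W)^{(K-1)/2}e^{-L_k\tr\mb W/2}$. Hence the relative entropy of $\Prob_\tau$ with respect to $\Prob_0$ equals
\[
D=\sum_{k=2}^N\Bigl(\frac{L_k\mu_k\tau}2+\frac{1-K}2\,\E_0\ln\det(\mb I+\tau\mb W_k^{-1})\Bigr).
\]
The first term is at most $\mu^2\tau$, and the second is nonpositive if $K\geq1$. For $K=0$, write the logarithm of the determinant as $\sum_i\ln(1+\tau\sigma_i^{-2})$, where $\sigma_i=\sigma_i(\mb U_k^\top\mb G_k)$, and put $j=\mu_k-i+1$. For $j\geq3$, use $\ln(1+y)\leq y$ and (\ref{eq:mom}) with $p=2$. These terms have total expectation at most $3e^2\mu^2\tau\sum_{j\geq3}j^{-2}$. For $j\leq2$, use $\ln(1+y)\leq3y^{1/3}$ and $p=2/3$. Each such term has expectation at most $18(\mu^2\tau)^{1/3}$. In all cases $D\leq CN\mu^2\tau$.

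For any event $F$, the data processing inequality gives $D\geq\Prob_\tau(F)\ln(1/\Prob_0(F))-\ln2$. This proves (\ref{eq:lucky}).

If $K\geq\mu$ or $\sqrt{\ln R}\leq K+1$, then $\kappa\leq2\rho$ and part (a) suffices. Otherwise put
\[
s=\max\bigl\{1,\ \mu\sqrt{2C_2N/\ln R}\bigr\}\leq\sqrt{8C_2N}\,\rho .
\]
If $s\geq\mu$, then $\kappa\leq s$ and part (a) suffices again. If $s<\mu$, then $\ln R>4$, and by (\ref{eq:lucky}) each run has $\eps_1\leq4C_1^Ns\,\eps_*$ with probability at least $R^{-1/2}$. All runs fail with probability at most $e^{-\sqrt R}<0.01$.
\end{proof}

\begin{proof}[Proof of Corollary {\rm\ref{cor}}]
For $n=1$ we have $\mb X=\mb Y$ in (\ref{eq:step}), so $x_1\leq2\eta_1\Gamma_1^{3/2}$. This uses only that at least $\mu$ singular vectors are kept. At each step of Tucker-SVD, the current tensor is within $\eps_*$ of the correspondingly compressed $\mc S$, and the Gaussian matrices are new. Condition on the past and relabel the active mode as mode $1$. As in (\ref{eq:half}), the norm $\Delta_n$ of the discarded part satisfies $\E\Delta_n^{1/2}\leq(C_1^N\kappa\eps_*)^{1/2}$. The final error is at most $\sum_n\Delta_n$, and Markov's inequality applies.
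\end{proof}

\begin{remark}\label{rem:order}
For an arbitrary processing order, part {\rm(a)} holds with $\kappa$ replaced by $\mu\lambda^{N-1}$, where $\mu=\max_n\mu_n$ and $\lambda=3+\ln\mu$. Indeed, put $p=1-1/\lambda\geq2/3$. Summing {\rm(\ref{eq:mom})} gives $\E\mb W_k^{-p/2}\preceq3e\lambda\mb I$. By Jensen's inequality,
$\E\Gamma_n^{3p/2}\leq\E\tr(\mb V_n^\top\mb M_n^{-p/2}\mb V_n)\leq\mu(3e\lambda)^{N-1}$.
Thus $(\E\Gamma_n)^{3/2}\leq C^N\mu\lambda^{N-1}$, which can be inserted in {\rm(\ref{eq:half})}.
\end{remark}

\begin{remark}\label{rem:haar}
Part {\rm(a)} also holds if the $\mb G_k$ are orthonormalized before the first sweep. Up to scaling, this replaces $\mb G_k\mb G_k^\top$ by its conditional expectation given the range of $\mb G_k$. Its mean is unchanged, and the new $\mb W_k$ are still independent and invariant. Since $y\mapsto y^{-1/3}$ is operator convex, they still satisfy the last two bounds of Lemma {\rm\ref{lem:wishart}}.
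\end{remark}

\subsection{Proving Theorem \ref{thm:lower}}\label{sec:low}

As in \cite{FG}, we lead the iteration to a poor fixed point. Here this is done by the small singular values of the start. Put $L=\mu+K$, $m=2K+1$ and $h=\lceil C_3(K+1+\sqrt{\ln R})\rceil$. Since $h^2\geq C_3^2(1+\ln R)$, we can fix $C_3\geq64$ so that
\begin{equation}\label{eq:h}
C_0e^{-16c_0h^2}+e^{-h^2}+e^{-h^2/4}\leq\frac1{200R}.
\end{equation}
If $\mu<40C_0h$, then $\rho$ is bounded by an absolute constant. In this case take the diagonal tensor with $2L$ unit entries. It has $\eps_t\geq\sqrt L$ and $0<\eps_*\leq\sqrt{2L}$, which suffices. From now on assume $\mu\geq40C_0h$, and put
\[
s=\frac L{40C_0h}\geq\max(1,c\rho).
\]

\medskip\noindent{\bf The tensor.}
Let $I_1=\dots=I_{N-2}=L$, $I_{N-1}=\mu+m$ and $I_N=I$, with $I$ chosen below. Let $\mb F=[\mb F_1,\dots,\mb F_L]$ be an orthonormal matrix with $I$ rows, where $\mb F_1$ has $\mu$ columns and every other block has $m$ columns. The only nonzero slices of $\mc A$ are $\mb A_a=\mc A(a,1,\dots,1,:,:)$, $1\leq a\leq L$, given by
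\begin{equation}\label{eq:tensor}
\mb A_1=s\begin{pmatrix}\mb F_1^\top\\\mb 0\end{pmatrix},\qquad
\mb A_a=w_a\begin{pmatrix}\mb 0\\\mb F_a^\top\end{pmatrix}\quad(a\geq2),
\end{equation}
where $w_2=1$ and $w_a=L^{-1/2}$ for $a\geq3$. Keeping only $\mb A_1$ shows that $\eps_*^2\leq2m\leq4(K+1)$. Also $\eps_*>0$, because $\mb A_{(N-1)}$ has rank $\mu+m$.

\medskip\noindent{\bf The fixed point.}
The steps $n\leq N-2$ produce square orthogonal matrices and have no effect. With $\mb X=\mb Q_N\mb Q_N^\top$, the matrix diagonalized in step $N-1$ is
\begin{equation}\label{eq:gram}
\sum_a\mb A_a\mb X\mb A_a^\top=\diag\Bigl(s^2\mb F_1^\top\mb X\mb F_1,\ \sum_{a\geq2}w_a^2\mb F_a^\top\mb X\mb F_a\Bigr).
\end{equation}
This step discards $\mu+m-L=K+1$ eigenvectors. Suppose that $\mb X=\mb G_N\mb G_N^\top$ satisfies
\begin{equation}\label{eq:trap}
s^2\lambda_{\mu-K}(\mb F_1^\top\mb X\mb F_1)<\lambda_m\Bigl(\sum_{a\geq2}w_a^2\mb F_a^\top\mb X\mb F_a\Bigr).
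\end{equation}
Then all discarded eigenvectors belong to the first block. Hence $\mb P_{N-1}=\diag(\mb P,\mb I_m)$ for an orthogonal projector $\mb P$ of rank $\mu-K-1$. Step $N$ diagonalizes
\[
s^2\mb F_1\mb P\mb F_1^\top+\sum_{a\geq2}w_a^2\mb F_a\mb F_a^\top .
\]
Exactly $\mu-K-1+m=L$ eigenvalues of this matrix are at least $1$, so $\mb P_N=\mb F_1\mb P\mb F_1^\top+\mb F_2\mb F_2^\top$. In the next sweep (\ref{eq:gram}) equals $\diag(s^2\mb P,\mb I_m)$, which has rank $L$ and returns the same $\mb P_{N-1}$. The projectors never change again, and for all $t$,
\begin{equation}\label{eq:stuck}
\eps_t\geq\|(\mb I-\mb P_{N-1})\mb A_1\|_F=s\sqrt{K+1}\geq s\,\eps_*/2 .
\end{equation}

\medskip\noindent{\bf Reduction to Gaussian matrices.}
Let $\mb F$ be uniformly distributed. We show that (\ref{eq:trap}) fails with probability at most $1/(100R)$ for each fixed $\mb G_N$ of rank $L$. A union bound over the $R$ starts and Fubini's theorem then give one $\mb F$ as required.

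Write $\mb X=\mb O\bm\Sigma\mb O^\top$, with $\mb O\in\R^{I\times L}$ orthonormal and $\bm\Sigma$ positive diagonal with nonincreasing entries. The law of $\sqrt I\,\mb O^\top\mb F$ does not depend on $\mb O$. By Theorem \ref{thm:del}, we may choose $I$, depending only on $\mu$, $K$ and $R$, so that this law is within $1/(200R)$ in total variation of that of a standard Gaussian matrix $[\mb Z_1,\dots,\mb Z_L]$. It thus suffices to prove (\ref{eq:trap}) with $\mb Z_a^\top\bm\Sigma\mb Z_a$ in place of $\mb F_a^\top\mb X\mb F_a$, outside an event whose probability is bounded by (\ref{eq:h}).

Scale $\bm\Sigma$ so that its $h$th entry is $1$. Let $\bm\Sigma'$ be obtained by replacing its first $h$ entries by $1$. Then $\bm\Sigma'\preceq\bm\Sigma$, $\|\bm\Sigma'\|_2=1$ and $\nu:=\tr\bm\Sigma'\geq h$.

\medskip\noindent{\bf The right-hand side of (\ref{eq:trap}).}
Stack $\mb Z_2,\dots,\mb Z_L$ vertically and apply Theorem \ref{thm:gordon} with $\mb D=\mb I_{L-1}\otimes(\bm\Sigma')^{1/2}$ and $u=\sqrt{L\nu}/8$. We have $\|\mb D\|_F\geq\sqrt{L\nu/2}$, $L\nu\geq40h^2$ and $1+\sqrt m\leq2\sqrt h\leq u$. Since $w_a^2\geq1/L$ and $1/\sqrt2-1/4>1/3$, with probability at least $1-e^{-h^2/4}$,
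\begin{equation}\label{eq:right}
\lambda_m\Bigl(\sum_{a\geq2}w_a^2\mb Z_a^\top\bm\Sigma\mb Z_a\Bigr)\geq\frac\nu9 .
\end{equation}

\medskip\noindent{\bf The left-hand side of (\ref{eq:trap}).}
Complete $\mb Z_1\in\R^{L\times\mu}$ to a square Gaussian matrix. Deleting columns does not increase singular values, and $\mu-3h+1\geq L-4h$. By Theorem \ref{thm:szarek} with $J=4h$, the last $3h$ singular values of $\mb Z_1$ are at most $4C_0h/\sqrt L$, except with probability $C_0e^{-16c_0h^2}$.

The corresponding left singular vectors span a uniformly distributed subspace $\mathbb H\subset\R^L$ of dimension $3h$. Let $\bm\Pi$ be the orthogonal projector onto it. If $\mathbb H$ is realized as the range of a standard Gaussian $\mb Y\in\R^{L\times3h}$, invariance gives $\E(\mb Y\mb Y^\top\mid\mathbb H)=L\bm\Pi$. By Jensen's inequality,
\[
\E e^{L\tr(\bm\Pi\bm\Sigma')/4}\leq\E e^{\tr(\mb Y^\top\bm\Sigma'\mb Y)/4}=\det(\mb I-\bm\Sigma'/2)^{-3h/2}\leq e^{3h\nu/2}.
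\]
Hence $\tr(\bm\Pi\bm\Sigma')\leq10h\nu/L$, except with probability $e^{-h\nu}\leq e^{-h^2}$. On this event $\mathbb H$ has a subspace of dimension $2h$ on which $\mb y^\top\bm\Sigma'\mb y\leq10\nu\|\mb y\|_2^2/L$. Imposing $y_1=\dots=y_h=0$ leaves a subspace of dimension at least $h\geq K+1$ on which the same bound holds for $\bm\Sigma$. Its preimage under $\mb Z_1$ lies in the span of the last $3h$ right singular vectors. The Courant--Fischer theorem now gives
\begin{equation}\label{eq:left}
s^2\lambda_{\mu-K}(\mb Z_1^\top\bm\Sigma\mb Z_1)\leq s^2\cdot\frac{10\nu}L\cdot\frac{16C_0^2h^2}L=\frac\nu{10}.
\end{equation}
Inequalities (\ref{eq:right}) and (\ref{eq:left}) imply (\ref{eq:trap}), and their failure probabilities are those in (\ref{eq:h}). This proves Theorem \ref{thm:lower}.\qed

\subsection{Proving Theorem \ref{thm:conv}}

For a suitable constant $C$, Theorem \ref{thm:upper}(a) gives
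\[
\eps_*\leq\eps_1\leq\sigma/(40N)
\]
with probability at least $1-\delta$. On this event we use a local contraction argument, in the spirit of \cite{Luo,ZX}.

Put $\theta_n=\|\mb P_n-\mb U_n\mb U_n^\top\|_2=\|(\mb I-\mb P_n)\mb U_n\|_2$. If $\mu_n=I_n$, then $\theta_n=0$ after every update. For the other modes, $\sigma_{\mu_n}(\mb S_{(n)})\geq\sigma-\eps_*\geq\sigma/2$. After the first sweep,
$\theta_n\sigma/2\leq\|(\mb I-\mb P_n)\mb S_{(n)}\|_F\leq\eps_1+\eps_*$, so $\theta_n\leq1/(10N)$.

Consider a later update of a mode with $\mu_n<I_n$, and suppose that all $\theta_k\leq\theta\leq1/(10N)$. Let $\bm\Pi=\bigotimes_{k\neq n}\mb P_k$ and $\bm\Pi_*=\bigotimes_{k\neq n}\mb U_k\mb U_k^\top$, so that $\|\bm\Pi-\bm\Pi_*\|_2\leq N\theta$. Complete $\mb U_n$ to an orthogonal matrix $[\mb U_n,\mb U_\perp]$, and put $\mb T_1=\mb U_n^\top\mb A_{(n)}$ and $\mb T_2=\mb U_\perp^\top\mb A_{(n)}$. Then
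\[
\sigma_{\mu_n}(\mb T_1)\geq\sigma/2,\qquad\|\mb T_1(\mb I-\bm\Pi_*)\|_2\leq\eps_*,\qquad\|\mb T_2\|_2\leq\eps_*,\qquad\mb T_1\bm\Pi_*\mb T_2^\top=\mb 0 .
\]
The last identity holds because, by optimality, $\mb U_n$ spans an invariant subspace of $\mb A_{(n)}\bm\Pi_*\mb A_{(n)}^\top$. Every $\mb y$ in the row space of $\mb T_1$ satisfies
$\|(\mb I-\bm\Pi)\mb y\|_2\leq(N\theta+2\eps_*/\sigma)\|\mb y\|_2\leq\|\mb y\|_2/2$. Hence $\mb M=\mb T_1\bm\Pi\mb T_1^\top\succeq\mb T_1\mb T_1^\top/2$, which gives $\|\mb M^{-1}\|_2\leq8/\sigma^2$ and $\|\mb M^{-1}\mb T_1\|_2\leq4/\sigma$.

Let $\mb X$ contain the discarded eigenvectors of $\mb A_{(n)}\bm\Pi\mb A_{(n)}^\top$, with eigenvalue matrix $\bm\Lambda$. Then $\|\bm\Lambda\|_2\leq\sigma_{\mu_n+1}(\mb A_{(n)})^2\leq\eps_*^2$. With $\mb X_1=\mb U_n^\top\mb X$ and $\mb X_2=\mb U_\perp^\top\mb X$, the eigenvalue equation gives
\[
\mb M\mb X_1+\mb T_1(\bm\Pi-\bm\Pi_*)\mb T_2^\top\mb X_2=\mb X_1\bm\Lambda .
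\]
Thus $\|\mb X_1\|_2\leq(8\eps_*^2/\sigma^2)\|\mb X_1\|_2+4N\theta\eps_*/\sigma$. The new value of $\theta_n$ is $\|\mb X_1\|_2\leq8N\theta\eps_*/\sigma\leq\theta/5$. After sweep $t$ we therefore have $\theta_n\leq5^{1-t}/(10N)$ for all $n$, and
$\|\widehat{\mc A}_t-\mc S\|_F\leq\|\mc A\|_F\sum_n\theta_n\leq5^{-t}\|\mc A\|_F$.\qed

\section{Examples}\label{sec:ex}

Both examples concern Algorithm \ref{alg} with $K=0$ and are analyzed exactly.

\subsection{A low rank tensor plus small noise}

\begin{proposition}\label{prop:gap}
Let $N\geq3$ and let all target ranks equal $\mu\geq C$. There is a tensor with $0<\eps_*\leq C\sigma/\mu$ such that, with probability at least $0.99$, $\eps_t\geq2\eps_*$ for all $t$.
\end{proposition}

\begin{proof}
Use the tensor (\ref{eq:tensor}) with $K=0$ and $R=1$. Then $h$ is an absolute constant, and $s=\mu/(40C_0h)\geq4$ for large $\mu$. Only the last two modes are truncated, so $\sigma\geq s$, while $\eps_*\leq\sqrt2$. Now apply (\ref{eq:stuck}).
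\end{proof}

\subsection{A diagonal tensor of high order}

The next example shows that a bound valid for all ranks must grow exponentially with $N$.

\begin{proposition}\label{prop:order}
Let all target ranks equal $1$. There are tensors of order $N$ with $\eps_*>0$ such that, with probability tending to $1$ as $N\to\infty$, $\eps_t\geq e^{0.04N}\eps_*$ for all $t$.
\end{proposition}

\begin{proof}
A standard Gaussian variable $g$ satisfies $\E\ln|g|=-0.635\ldots$ and $p:=\Prob(1\leq|g|\leq3)>e^{-1.157}$. Let $\mc A$ be diagonal, with first entry $s=e^{0.62N}$ followed by $M=\lceil Np^{-(N-1)}\rceil$ ones. Then $0<\eps_*\leq\sqrt M$.

Let $g_{n,i}$ be the entries of the starting vectors. With probability at least $1-e^{-N}$, some $i\geq2$ has $1\leq|g_{n,i}|\leq3$ for all $n=2,\dots,N$. Put $y_n=\ln|g_{n,1}/g_{n,i}|$. By the law of large numbers and a union bound, with probability tending to $1$ we have $\sum_{n=2}^Ny_n\leq-0.63N$ and $\min_ny_n\geq-0.01N$.

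Let $y_{N+1},y_{N+2},\dots$ be the same logarithmic ratios for the successively updated vectors. Since $\mc A$ is diagonal, each equals $\ln s$ plus the sum of the preceding $N-1$ terms. Thus $y_{N+1}\leq-0.01N\leq\min_{2\leq n\leq N}y_n$, and $y_{k+1}-y_k=y_k-y_{k-N+1}$ for $k>N$. By induction, each new term is at most all earlier ones and is negative. The unit vector $\mb Q_1$ therefore always has first entry at most $1/\sqrt2$ in modulus. Hence $\eps_t\geq s\|(\mb I-\mb P_1)\mb e_1\|_2\geq s/\sqrt2$. Finally, $s/\sqrt{2M}\geq e^{0.04N}$ for large $N$.
\end{proof}

\section{Conclusion and discussion}\label{sec:end}

For fixed order $N\geq3$ and equal ranks, the worst-case error factor of HOOI with Gaussian starts is of order $1+\mu/(K+1+\sqrt{\ln R})$. One sweep attains this order, and neither further sweeps nor another data-independent start of full rank improves it. In the worst case, extra columns followed by a truncation of the core are thus far more effective than restarts.

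The dependence on the order remains open. Proposition \ref{prop:order} gives exponential growth for $\mu=1$, but we do not know whether $C^N$ can be replaced by a polynomial when $\mu$ is much larger than $N$. We have also not determined the sharp factor for each tuple of unequal ranks, or the processing order that minimizes it. A further question is the analogous error law for randomly started alternating least squares in the tensor train and hierarchical Tucker formats.

{\small
\begin{thebibliography}{99}
\bibitem{AGHKT} A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade and M. Telgarsky, Tensor decompositions for learning latent variable models, J. Mach. Learn. Res., 15 (2014), pp. 2773--2832.
\bibitem{Barvinok} A. Barvinok, Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits, Found. Comput. Math., 2 (2002), pp. 393--412.
\bibitem{CEMT} C. Cama\~no, E. N. Epperly, R. A. Meyer and J. A. Tropp, Faster linear algebra algorithms with structured random matrices, arXiv:2508.21189, 2025.
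\bibitem{CWY} M. Che, Y. Wei and H. Yan, Randomized algorithms for the low multilinear rank approximations of tensors, arXiv:1908.11031, 2019.
\bibitem{CD} Z. Chen and J. J. Dongarra, Condition numbers of Gaussian random matrices, SIAM J. Matrix Anal. Appl., 27 (2005), pp. 603--620.
\bibitem{DDVa} L. De Lathauwer, B. De Moor and J. Vandewalle, A multilinear singular value decomposition, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1253--1278.
\bibitem{DDVb} L. De Lathauwer, B. De Moor and J. Vandewalle, On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1324--1342.
\bibitem{DEL} P. Diaconis, M. L. Eaton and S. L. Lauritzen, Finite de Finetti theorems in linear models and multivariate analysis, Scand. J. Statist., 19 (1992), pp. 289--315.
\bibitem{FG} M. Fahrbach and M. Ghadiri, A tight lower bound for the approximation guarantee of higher-order singular value decomposition, arXiv:2508.06693, 2025.
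\bibitem{FrG} A. Frandsen and R. Ge, Optimization landscape of Tucker decomposition, Math. Program., 193 (2022), pp. 687--712.
\bibitem{Gordon} Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math., 50 (1985), pp. 265--289.
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp, Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions, SIAM Rev., 53 (2011), pp. 217--288.
\bibitem{HL} C. J. Hillar and L.-H. Lim, Most tensor problems are NP-hard, J. ACM, 60 (2013), Article 45.
\bibitem{Ishteva} M. Ishteva, P.-A. Absil, S. Van Huffel and L. De Lathauwer, Tucker compression and local optima, Chemometr. Intell. Lab. Syst., 106 (2011), pp. 57--64.
\bibitem{Kolda} T. G. Kolda and B. W. Bader, Tensor decompositions and applications, SIAM Rev., 51 (2009), pp. 455--500.
\bibitem{KdL} P. M. Kroonenberg and J. de Leeuw, Principal component analysis of three-mode data by means of alternating least squares algorithms, Psychometrika, 45 (1980), pp. 69--97.
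\bibitem{LWY} R.-C. Li, L. Wang and M. Yang, Convergence analysis of two alternating iterative schemes for Tucker decomposition, arXiv:2605.17793, 2026.
\bibitem{Luo} Y. Luo, G. Raskutti, M. Yuan and A. R. Zhang, A sharp blockwise tensor perturbation bound for orthogonal iteration, J. Mach. Learn. Res., 22 (2021).
\bibitem{MLB} R. Minster, Z. Li and G. Ballard, Parallel randomized Tucker decomposition algorithms, arXiv:2211.13028, 2022.
\bibitem{Szarek} S. J. Szarek, Condition numbers of random matrices, J. Complexity, 7 (1991), pp. 131--149.
\bibitem{VVM} N. Vannieuwenhoven, R. Vandebril and K. Meerbergen, A new truncation strategy for the higher-order singular value decomposition, SIAM J. Sci. Comput., 34 (2012), pp. A1027--A1052.
\bibitem{Xu} Y. Xu, On the convergence of higher-order orthogonal iteration, Linear Multilinear Algebra, 66 (2018), pp. 2247--2265.
\bibitem{ZX} A. Zhang and D. Xia, Tensor SVD: Statistical and computational limits, IEEE Trans. Inform. Theory, 64 (2018), pp. 7311--7338.
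\end{thebibliography}
}
\end{document}
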